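\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\gp}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rnd}{round}

\title{Edge Reweighting for PDHG with a Nearly Optimal,\\ Data-Independent Rate on the QUBO Relaxation}
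\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The restarted primal--dual hybrid gradient method (PDHG) converges linearly on linear programs, at a rate that usually depends on the numerical data.
For the roof dual of a quadratic unconstrained binary optimization (QUBO) instance $W$ with $n$ variables, $m$ quadratic terms and integral data, Dentes and Lu bound the length of a restart epoch by $O(\norm{W}_F\,m\sqrt n)$.
We reduce this to $O(n\log(2+m/n))$ for every real $W$.
The method takes ordinary PDHG steps on the same formulation, and sets the step size of each edge by the farthest its multiplier has moved since the last restart.
The rate is optimal among PDHG schemes when $m=O(n)$, and within a logarithmic factor of optimal otherwise.
With a linear-time polishing step, the method finds an exact primal--dual solution in $O(mn\log^2 n)$ steps, whatever the data.
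We also show that the method analyzed by Dentes and Lu cannot reach this rate: its worst-case inverse sharpness modulus is $\Theta(m\norm{W}_F)$, and it can need that many steps.
\end{abstract}

\section{Introduction}\label{sec:intro}

PDHG \cite{cp11} underlies PDLP \cite{pdlp} and a growing family of GPU solvers for linear programming (LP).
With restarts it converges linearly \cite{ahll,luyang}, at a rate governed by sharpness constants or by the geometry of level sets \cite{xf}.
These quantities depend on the costs and the right-hand side, so a linear rate need not give a polynomial number of steps.

Dentes and Lu \cite{dl} made the rate explicit for the roof dual \cite{hhs}, the standard LP relaxation of $\min_{x\in\{0,1\}^n}x^\top Wx$.
They reformulate it as a bilinear saddle problem over two boxes, with a primal variable for each of $n$ nodes and a multiplier for each of $m$ edges.
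For integral data, their convergence theorem for the resulting solver, PRAQ, gains a constant factor of accuracy every $O(\norm{W}_F\,m\sqrt n)$ steps.
This bound is exponential in the bit length of $W$.
Our goal is the best rate that PDHG steps can achieve on their formulation.

Three lines of earlier work bear on this question.
The first treats LPs with combinatorial matrices.
Hinder \cite{hinder} gives a pseudo-polynomial bound for restarted PDHG on totally unimodular LPs.
Cole, Hertrich, Tao and V\'egh \cite{chtv} obtain logarithmic dependence on the data by a different first-order method; with $n$ rows, $m$ columns, and bounded column norms and circuit imbalance, it takes $O(m^{1.5}n^2)$ steps times a cubed logarithm.
The second is decomposable submodular minimization, which covers instances with no positive off-diagonal entry through a quadratically regularized problem.
Ene, Nguyen and V\'egh \cite{env} solve that problem in $O(mn\log(1/\varepsilon))$ sequential random single-edge updates.
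When all edges are updated together, as in a PDHG step, the bound of Li and Milenkovic \cite{lm} is $O(\sqrt{mn}\log(1/\varepsilon))$ steps.
This is the best linear rate we know of in the literature for steps of this kind.
The third is Sherman's area convexity \cite{sherman}, which solves box-simplex games at the sublinear rate $O(\log m/k)$ \cite{jt} and has been applied to matching \cite{ajjst}.
It weights the primal metric by the size of the dual variables, inside an extragradient method with a coupled regularizer.
We borrow that idea and realize it with plain PDHG steps.

The roof dual is also a maximum flow problem \cite{bh}, for which much faster algorithms exist outside the first-order class \cite{ckl,nearlinear}, as do strongly polynomial parallel ones \cite{kp}.
Our results concern first-order iteration counts and are not running-time records for maximum flow.

We prove the following.

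\begin{itemize}
\item \textbf{A rate independent of the data.}
PDHG with edge reweighting divides the duality gap by $\ee$ every $O(n\log(2+m/n))$ steps, for every real $W$ (Theorem~\ref{thm:main}).
On dense graphs this is $n\log n$, against $\norm{W}_F\,n^{5/2}$ in \cite{dl} and $n^{3/2}$ in \cite{lm}.

\item \textbf{Finite termination.}
With a polishing step, the gap is exactly zero after a number of steps polynomial in $n$ and $m$ alone (Theorem~\ref{thm:exact}).

\item \textbf{Lower bounds.}
Every PDHG scheme can need $n-1$ steps to reduce the gap at all.
With the scalings of \cite{dl} this rises to $\Omega(\sqrt{mn})$ steps for halving the gap, even under very permissive primal weight updates (Theorem~\ref{thm:lower}).
For the fixed-weight method of \cite{dl} we remove the factor $\sqrt n$ and show that what remains is tight (Theorem~\ref{thm:fixed}).
\end{itemize}

\paragraph{Notation.}
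We write $[n]:=\{1,\dots,n\}$, $a_+:=\max\{a,0\}$, $a_-:=\max\{-a,0\}$ and $\ln_+a:=\ln\max\{a,1\}$.
The letter $e$ is an edge and $\ee$ is Euler's number.
A point is \emph{half-integral} if it lies in $\{0,\frac12,1\}^n$.
The step size $\eta\in(0,1)$ is a constant in asymptotic statements, and arithmetic is exact.

\section{PDHG on the QUBO reformulation}\label{sec:setup}

\subsection{The saddle problem}

Let $W\in\RR^{n\times n}$ be symmetric.
Let $E_+$ and $E_-$ be the sets of pairs $e=\{i,j\}$, $i<j$, with $W_{ij}>0$ and $W_{ij}<0$, and put $E:=E_+\cup E_-$, $m:=|E|$, $w_e:=2|W_{ij}|$ and $d_i:=W_{ii}$.
As in \cite{dl}, isolated nodes are removed, so $m\ge n/2$.
Let $c_i:=d_i-\sum_{e\in E_-:\,i=\max e}w_e$, and define $q$ and $A$ through
\[
 s(x):=q-Ax,\qquad
 s_e(x)=\begin{cases}x_j-x_i,&e\in E_-,\\ x_i+x_j-1,&e\in E_+.\end{cases}
\]
By \cite[Section~5.1.2]{dl}, the roof dual is
\begin{equation}\label{eq:saddle}
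 \OPT=\min_{x\in\cX}\max_{\lambda\in\cY}\ L(x,\lambda):=\langle c,x\rangle+\langle\lambda,s(x)\rangle,
 \qquad \cX:=[0,1]^n,\quad \cY:=\prod_{e}[0,w_e].
\end{equation}
Put $\cZ:=\cX\times\cY$ and $g(\lambda):=c-A^\top\lambda$, and let $\cZ^\star=\cX^\star\times\cY^\star$ be the saddle set.
The value functions are
\[
 L_P(x)=\langle c,x\rangle+\sum_ew_es_e(x)_+,\qquad
 L_D(\lambda)=\langle q,\lambda\rangle-\sum_ig_i(\lambda)_- .
\]
Their difference is a sum of nonnegative terms on $\cZ$:
\begin{equation}\label{eq:gap}
 \gp(x,\lambda)=\underbrace{\sum_i\big[g_i(\lambda)_+x_i+g_i(\lambda)_-(1-x_i)\big]}_{=\,L(x,\lambda)-L_D(\lambda)}
 +\sum_e\big[(w_e-\lambda_e)s_e(x)_++\lambda_es_e(x)_-\big].
\end{equation}

\subsection{Steps with edge weights}

Given a primal weight $\omega>0$ and \emph{edge weights} $p\in\RR^E_{>0}$, the PDHG step $(x',\lambda')=T_{\omega,p}(x,\lambda)$ is
\begin{equation}\label{eq:step}
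 x_i':=\proj_{[0,1]}\Big(x_i-\frac{\eta\,g_i(\lambda)}{\omega\sum_{e\ni i}p_e}\Big),\qquad
 \lambda_e':=\proj_{[0,w_e]}\Big(\lambda_e+\frac{\eta\omega p_e}{2}\,s_e(2x'-x)\Big).
\end{equation}
It costs $O(m)$ operations.
This is the diagonal preconditioning of \cite{pc11} on a weighted graph, and $p=\one$ gives the step of \cite{dl}.
Its canonical norm is a sum over edges:
\begin{equation}\label{eq:Q}
 \norm{(a,b)}_{P(\omega,p)}^2=\sum_eQ_e(p_e;a,b_e),\qquad
 Q_e(p;a,b):=\frac{\omega p}{\eta}(a_i^2+a_j^2)+2b(Aa)_e+\frac{2b^2}{\eta\omega p}.
\end{equation}
Each $Q_e$ is nonnegative, because $(Aa)_e^2\le2(a_i^2+a_j^2)$ and $\eta<1$.
The step is a proximal-point step in this norm \cite{hy}, so $T_{\omega,p}$ and $2T_{\omega,p}-I$ are nonexpansive in it.

\subsection{The known guarantee}\label{sec:known}

We use the following hypothesis only for comparison with \cite{dl}.

\begin{ass}[The setting of Dentes and Lu]\label{ass:dl}
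The vectors $d$ and $w$ are integral, $n\ge5$, and the data are divided by $S:=\norm{(d;w)}_2$ before the method is run.
\end{ass}

Here $\norm{W}_F\le S\le\sqrt2\norm{W}_F$.
Write $P:=P(1,\one)$, and let $\alpha$ be the largest constant such that $\alpha\dist_P(v,\cZ^\star)\le\norm{v-T_{1,\one}(v)}_P$ for all $v$.
By \emph{fixed-weight PRAQ} we mean the restarted reflected Halpern iteration \cite{luyang} of $T_{1,\one}$, started at $0$ and restarted whenever the fixed-point residual has fallen by the factor $\ee$.
Under Assumption~\ref{ass:dl}, Dentes and Lu \cite[Section~5.1.3]{dl} show that its epochs have length at most $\lceil\ee/\alpha\rceil$, that epoch $r\ge0$ ends within distance $\ee^{-r}\alpha^{-1}\sqrt{2m/\eta}$ of $\cZ^\star$, and that
\begin{equation}\label{eq:dl}
 \frac1\alpha\le1+\frac{16}{\eta}\norm{W}_F\,m\sqrt n .
\end{equation}

\section{Reweighted PDHG and theoretical guarantees}\label{sec:main}

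\subsection{The algorithm}\label{sec:alg}

\paragraph{Reweighting.}
An \emph{epoch} starts from an anchor $v^0=(x^0,\lambda^0)\in\cZ$ and edge weights $p^0$, and iterates
\begin{equation}\label{eq:epoch}
 v^{k+1}:=T_{1/2,\,p^k}(v^k),\qquad
 p_e^{k+1}:=\max\big\{p_e^k,\ |\lambda_e^{k+1}-\lambda_e^0|\big\}.
\end{equation}
Its average after $K$ steps is $(\bar x,\bar\lambda):=\frac1K\sum_{k=1}^Kv^k$.
Step sizes proportional to the largest distance from the start appear in the DoG method \cite{dog}, and PDLP updates its single primal weight from observed displacements \cite{pdlp}.
Rule \eqref{eq:epoch} applies the principle to each edge separately.

\paragraph{Rounding.}
For $x\in\cX$ and $t\in[0,1)$, let $x_i^{[t]}$ be $1$ if $2x_i-1>t$, $0$ if $2x_i-1<-t$, and $\frac12$ otherwise.
Let $\rnd(x)$ be a point $x^{[t]}$ with the least value of $L_P$.
One sort and one sweep find it in $O(m+n\log n)$ operations.
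The \emph{candidate} after $K$ steps is $(\rnd(\bar x),\bar\lambda)$.

\paragraph{Restarting.}
Epoch $0$ has anchor $0$ and weights $p^0=w$, and lasts $n$ steps.
Write $\hat v^r$ for the candidate that ends epoch $r$, and $\Delta_r:=\gp(\hat v^r)$.
The method stops if $\Delta_r=0$.
Otherwise epoch $r+1$ is anchored at the final average of epoch $r$, with
\[
 p^0:=\frac{n\Delta_r}{m}\,\one .
\]
It tests the candidate every $n$ steps, and ends as soon as the gap is at most $\Delta_r/\ee$.
Additional tests do not affect the bounds below.

\subsection{Guarantees for one epoch}\label{sec:epoch}

The analysis rests on two estimates, proved in Appendix~\ref{app:estimates}.
The usual ergodic bound for PDHG \cite{cp16} is quadratic in the distance to the comparison point.
Reweighting makes it nearly linear in each coordinate.

\begin{prop}[Ergodic bound]\label{prop:ergodic}
After $K\ge1$ steps of \eqref{eq:epoch}, every $\lambda=\lambda^0+f\in\cY$ satisfies
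\[
 L(\bar x,\lambda)-L_D(\bar\lambda)\le\frac1{2\eta K}\sum_e\Big[p_e^0+12|f_e|\Big(1+\ln_+\frac{4|f_e|}{p_e^0}\Big)\Big].
\]
If the dual step projects onto a smaller box $\cY'\subseteq\cY$ containing $\lambda^0$, the same holds for every $\lambda\in\cY'$.
\end{prop}

Rounding then removes an error term that is linear with slope of order $1/n$.
This is a threshold version of the classical $1/n$ tolerance in approximate complementary slackness \cite{be}.
Truncating capacities at the scale of the gap is familiar from \cite{gr}.

\begin{prop}[Rounding]\label{prop:round}
Let $(x,\lambda^0)\in\cZ$, $B>0$ and $\frac43\Gamma<\frac12B$. Suppose that
\[
 L(x,\lambda)-L_D(\lambda^0)\le\Gamma+\frac{\norm{\lambda-\lambda^0}_1}{8n}
 \qquad\text{for all }\lambda\in\cY\text{ with }\norm{\lambda-\lambda^0}_\infty\le B .
\]
Then $\gp(\rnd(x),\lambda^0)\le\frac43\Gamma$.
\end{prop}

Together they contract the gap without any sharpness constant. Put
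\[
 K^\star:=n\Big\lceil\frac{48}{\eta}\ln\frac{33m}{n}\Big\rceil .
\]

\begin{lem}[Contraction]\label{lem:contract}
Let $\Delta>0$ and $v^0\in\cZ$ satisfy $\OPT-L_D(\lambda^0)\le\Delta$, and let $p^0=(n\Delta/m)\one$.
After $K\ge K^\star$ steps of \eqref{eq:epoch}, the candidate has gap at most $\Delta/\ee$.
This remains true if the dual step projects onto $\cY':=\{\lambda\in\cY:\norm{\lambda-\lambda^0}_\infty\le3\Delta\}$.
\end{lem}

\begin{proof}
Let $\pi:=L_D(\bar\lambda)-L_D(\lambda^0)$, so that $\pi\le\Delta$.
For $\lambda^0+f\in\cY'$ we have $1+\ln_+(4|f_e|/p_e^0)\le\ln(12\ee m/n)\le\ln(33m/n)$.
Proposition~\ref{prop:ergodic} therefore gives
\[
 L(\bar x,\lambda^0+f)-L_D(\lambda^0)
 \le\pi+\frac{n\Delta}{2\eta K}+\frac{6\ln(33m/n)}{\eta K}\norm f_1
 \le\pi+\frac\Delta{96}+\frac{\norm f_1}{8n}.
\]
Take $\Gamma:=\pi+\Delta/96$ and $B:=3\Delta$.
Then $\frac43\Gamma\le\frac{97}{72}\Delta<\frac12B$, and Proposition~\ref{prop:round} yields
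\[
 \gp(\rnd(\bar x),\bar\lambda)=\gp(\rnd(\bar x),\lambda^0)-\pi
 \le\frac\pi3+\frac\Delta{72}\le\frac{25}{72}\Delta<\frac\Delta\ee .\qedhere
\]
\end{proof}

\subsection{Theoretical improvements}\label{sec:rates}

\begin{thm}[Convergence of reweighted PDHG]\label{thm:main}
Let $W$ be any real symmetric matrix without isolated nodes, and let $0<\eta<1$.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Sublinear rate.}
From any anchor in $\cZ$ with $p^0=w$, the candidate after $k\ge1$ steps has gap at most $15\norm w_1/(\eta k)$.
\item \textbf{Linear rate.}
Every epoch of the method of Section~\ref{sec:alg} has length at most $n\big\lceil\frac{48}\eta\ln\frac{33m}n\big\rceil$, and for every $r\ge0$,
\[
 \gp(\hat v^r)\le\ee^{-r}\,\frac{15\norm w_1}{\eta n}.
\]
\end{enumerate}
In particular, the gap is at most $\varepsilon$ after $O\big(n\log(2+\frac mn)\log(2+\frac{\norm w_1}{n\varepsilon})\big)$ steps.
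\end{thm}

\begin{proof}
For (a), every $\lambda\in\cY$ has $|f_e|\le w_e=p_e^0$.
Maximizing over $\lambda$ in Proposition~\ref{prop:ergodic} gives $\gp(\bar x,\bar\lambda)\le(13+12\ln4)\norm w_1/(2\eta k)$, and $13+12\ln4<30$.
Rounding does not increase $L_P$, by Lemma~\ref{lem:threshold}(a).

For (b), the case $r=0$ is (a) with $k=n$.
The anchor of epoch $r+1$ has the same dual part $\lambda^0$ as $\hat v^r$, so $\OPT-L_D(\lambda^0)\le\Delta_r$.
By Lemma~\ref{lem:contract}, the restart test succeeds by step $K^\star$, which is a multiple of $n$.
\end{proof}

\begin{cor}[Integral data]\label{cor:integral}
Under Assumption~\ref{ass:dl}, and for $0<\varepsilon\le1$, the method reaches $\dist_P(\hat v^r,\cZ^\star)\le\varepsilon$ in
$O\big(n\log(2+\frac mn)\log(m\norm W_F/\varepsilon)\big)$ steps.
The primal part of $\hat v^r$ is exactly optimal after $O\big(n\log(2+\frac mn)\log(2+\frac{\norm w_1}n)\big)$ steps, with $w$ at its original scale.
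\end{cor}

\begin{proof}
The normalized weights have $\ell_1$ norm at most $\sqrt m$.
The first claim thus follows from Theorem~\ref{thm:main}(b) and the error bound \eqref{eq:gamma} of Appendix~\ref{app:fixed}.
At half-integral points the normalized $L_P$ takes values in $\frac1{2S}\ZZ$, and one such point is optimal by Lemma~\ref{lem:threshold}(a).
A gap below $1/(2S)$ therefore certifies optimality, which gives the second claim.
\end{proof}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Method & Data & Steps per constant factor of accuracy\\
\midrule
Fixed-weight PRAQ \cite{dl} & integral & $O(\norm W_F\,m\sqrt n)$\\
Fixed-weight PRAQ (Theorem~\ref{thm:fixed}) & integral & $\Theta(\norm W_F\,m)$\\
Parallel accelerated coordinate descent \cite{lm} & real, $E_+=\emptyset$ & $O(\sqrt{mn})$\\
Reweighted PDHG (Theorem~\ref{thm:main}) & real & $O(n\log(2+m/n))$\\
Any PDHG scheme (Theorem~\ref{thm:lower}) & unit weights & $\Omega(n)$\\
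\bottomrule
\end{tabular}
\caption{Worst-case linear rates, at $O(m)$ operations per step.
Accuracy is $\dist_P$ in the first two rows, the regularized objective in the third, and the duality gap in the last two.}
\label{tab:rates}
\end{table}

Table~\ref{tab:rates} collects the linear rates, and Corollary~\ref{cor:integral} shows that the gain over \cite{dl} also holds in their measure of accuracy.
For sparse instances with bounded integer weights, an exact primal solution takes $O(n)$ steps.
Part (a) of Theorem~\ref{thm:main} is the standard ergodic bound, because the weights never change when $p^0=w$.
The residual bound of \cite{dl} converts to a gap of $O(m\norm W_F/k)$ at the original scale, and $\norm w_1\le\sqrt{2m}\norm W_F$, so (a) gains a factor of order at least $\sqrt m$.

\subsection{Finite termination}\label{sec:exact}

A linear rate spends epochs on every scale of the data, including scales at which nothing is decided.
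A polishing step can skip them.
The argument follows the variable fixing of Tardos \cite{tardos} and the scale skipping of Vavasis and Ye \cite{vy}.

The \emph{slacks} of $\lambda\in\RR^E$ are the $N:=2m+n$ numbers $|\lambda_e|$, $|w_e-\lambda_e|$ and $|g_i(\lambda)|$.
Put $\beta:=12n$.
After epoch $0$, the method proceeds in rounds, and stops whenever the gap is zero.
A \emph{round} starts from $(\hat x,\lambda)\in\cZ$ with $\hat x$ half-integral and gap $\Delta>0$.
\begin{enumerate}[label=(\roman*)]
\item Mark the slacks of $\lambda$ that exceed $\beta\Delta$.
\item From the anchor $(\hat x,\lambda)$, run epochs, each projecting onto its own box $\cY'$ from Lemma~\ref{lem:contract}, until one ends at a candidate $(\hat x',\lambda')$ of gap $\Delta'\le\Delta/(6N\beta)$.
\item If every unmarked slack of $\lambda'$ is at most $\beta\Delta'$, replace $\lambda'$ by the vector $\lambda''$ of Lemma~\ref{lem:polish}, computed on a spanning forest in $O(m)$ operations.
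\end{enumerate}
The resulting pair starts the next round.

\begin{thm}[Exact solution]\label{thm:exact}
For every real symmetric $W$ without isolated nodes, this method stops at a point of $\cZ^\star$ within $2N$ rounds.
It takes $O\big(mn\log n\,\log(2+m/n)\big)$ PDHG steps.
\end{thm}

The proof is in Appendix~\ref{app:exact}.
The theorem counts arithmetic steps; we do not bound the bit length of the iterates.

\section{Why reweight}\label{sec:why}

This section compares Theorem~\ref{thm:main} with what other uses of the step \eqref{eq:step} can achieve.
The proofs are in Appendix~\ref{app:lower}.

\subsection{What a fixed primal weight can achieve}

The factor $\sqrt n$ in \eqref{eq:dl} comes from the analysis, and the other factors come from the method.

\begin{thm}[Sharp rate of fixed-weight PRAQ]\label{thm:fixed}
Let Assumption~\ref{ass:dl} hold.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Upper bound.} Every instance has $1/\alpha\le1+\frac{36}\eta m\norm W_F$.
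\item \textbf{Lower bound.} For every graph containing the path $1,2,\dots,n$ and all positive integers $w_e$, there is an instance with $1/\alpha\ge\frac2\eta m\norm W_F$.
On it, fixed-weight PRAQ has $\dist_P(v,\cZ^\star)\ge\frac14\sqrt{2m/\eta}$ throughout its first $m\norm W_F/(4\eta)$ steps.
\end{enumerate}
\end{thm}

\subsection{What any scheme can achieve}

\begin{mydef}[PDHG scheme]\label{def:scheme}
A \emph{PDHG scheme} begins with the point $0$.
At step $k$ it chooses a convex combination $v$ of the points generated so far, a primal weight $\omega_k$ and edge weights $p^k$, and generates $T_{\omega_k,p^k}(v)$ and $2T_{\omega_k,p^k}(v)-v$.
Its output is any $(x,\lambda)\in\cZ$ in which $\lambda$ is a convex combination of generated dual vectors.
All choices may depend arbitrarily on the instance.
\end{mydef}

The definition covers the method of Section~\ref{sec:alg}, though not the polishing step.
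It also covers PRAQ with all its restart triggers and primal weight updates, since normalizing the data is equivalent to multiplying every $\omega_k$ by $S$.

\begin{thm}[Lower bounds]\label{thm:lower}
In each of the following cases there is an instance with $\gp(0)=1$.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Arbitrary edge weights.} The graph is a path, $w=\one$, and every PDHG scheme has gap at least $1$ after $k\le n-2$ steps.
\item \textbf{Constant edge weights.} The graph is any regular graph on $n\ge9$ nodes containing the path $1,2,\dots,n$.
Every PDHG scheme with $p^k=\one$ and $\sum_k\ln_+(\omega_{k+1}/\omega_k)\le n/3$ has gap above $\frac12$ after $k\le\sqrt{2mn}/30$ steps.
\end{enumerate}
\end{thm}

Taking $n=k+2$ in (a) shows that Theorem~\ref{thm:main}(a) is optimal up to a constant.
Likewise, a guarantee $\gp\le C\ee^{-k/K}\norm w_1/n$ with a constant $C>1$ forces $K\ge(n-2)/\ln C$.
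So Theorem~\ref{thm:main}(b) is optimal up to $O(\log(2+m/n))$.

Part (b) allows any initial primal weight, unlimited decreases, and increases by a total factor $\ee^{n/3}$.
On the complete graph such schemes need $\Omega(n^{3/2})$ steps to halve the gap, where reweighted PDHG needs $O(n\log n)$.

\section{Conclusions}

On the QUBO reformulation of \cite{dl}, the dependence of the linear rate on $W$ is caused by holding the scalings fixed.
Letting each edge set its own step size gives epochs of length $O(n\log(2+m/n))$ for all real data, and polishing removes the dependence on the accuracy as well.

We do not know whether the factor $\log(2+m/n)$ is necessary, and we have no lower bound matching Theorem~\ref{thm:exact}.
Proposition~\ref{prop:round} uses the threshold structure of the roof dual, so the results do not cover the joint replenishment LP of \cite{dl}.
The method has not been tested computationally.

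\appendix

\section{The two estimates}\label{app:estimates}

\subsection{Proof of Proposition~\ref{prop:ergodic}}

Raising an edge weight enlarges the primal part of the norm \eqref{eq:Q} and shrinks its dual part.
The proof shows that at $\omega=\frac12$ the second effect pays for the first.

\emph{Step 1: reduce to one edge.}
Fix $v=(x,\lambda)\in\cZ$ and write $P_k:=P(\frac12,p^k)$.
The optimality conditions of the projections in \eqref{eq:step} say that
\[
 P_k(v^k-v^{k+1})-\big(g(\lambda^{k+1}),\,-s(x^{k+1})\big)
\]
lies in the normal cone of $\cZ$ at $v^{k+1}$.
Taking the inner product with $v^{k+1}-v$ gives
\[
 2\big[L(x^{k+1},\lambda)-L(x,\lambda^{k+1})\big]
 \le2\langle P_k(v^k-v^{k+1}),v^{k+1}-v\rangle
 \le\norm{v-v^k}_{P_k}^2-\norm{v-v^{k+1}}_{P_k}^2 .
\]
Sum over $0\le k<K$ and split the norms by \eqref{eq:Q}.
Since $L$ is affine in each argument,
\begin{equation}\label{eq:sumR}
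 2K\big[L(\bar x,\lambda)-L(x,\bar\lambda)\big]\le\sum_eR_e,
\end{equation}
where $R_e$ collects the terms of edge $e$.
Fix $e=\{i,j\}$ and drop it from the subscripts of $p$, $f$ and $Q$.
With $a^k:=x-x^k\in[-1,1]^n$ and $z^k:=\lambda_e^k-\lambda_e^0$, define
\[
 H_k(p):=\eta\,Q(p;a^k,f-z^k)-\frac{4f^2}p
 =\eta\,Q(p;a^k,-z^k)+2\eta f(Aa^k)_e-\frac{8fz^k}p .
\]
The term $4f^2/p$ cancels within each step, so
\begin{equation}\label{eq:abel}
 \eta R_e=\sum_{k=0}^{K-1}\big[H_k(p^k)-H_{k+1}(p^k)\big]
 =H_0(p^0)-H_K(p^K)+\sum_{k=1}^K\big[H_k(p^k)-H_k(p^{k-1})\big].
\end{equation}

\emph{Step 2: the boundary terms.}
We have $z^0=0$, $\eta Q(p^0;a^0,0)\le p^0$, $Q\ge0$ and $|z^K|\le p^K$.
Also $a^0-a^K=x^K-x^0$, so $|(A(a^0-a^K))_e|\le2$. Hence
\[
 H_0(p^0)-H_K(p^K)\le p^0+4|f|+8|f| .
\]

\emph{Step 3: the changes of weight.}
Let $\rho:=p^k/p^{k-1}$. If $\rho=1$, the $k$th term of the last sum in \eqref{eq:abel} vanishes.
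Otherwise $|z^k|=p^k$.
Since $|s_e|\le1$ on $\cX$, we have $|s_e(2x^k-x^{k-1})|\le3$, and \eqref{eq:step} gives $|z^k-z^{k-1}|\le\frac34p^{k-1}$.
With $|z^{k-1}|\le p^{k-1}$ this shows $\rho\le\frac74$, and on $[1,\frac74]$ we have $\rho-1\le\frac32\ln\rho$.
Therefore
\begin{align*}
 H_k(p^k)-H_k(p^{k-1})
 &=\frac{(a_i^k)^2+(a_j^k)^2}2\,(p^k-p^{k-1})-\big(4(z^k)^2-8fz^k\big)\Big(\frac1{p^{k-1}}-\frac1{p^k}\Big)\\
 &\le(1-4\rho)(p^k-p^{k-1})+8|f|(\rho-1)\\
 &\le-3(p^k-p^{k-1})+12|f|\ln\rho .
\end{align*}

\emph{Step 4: eliminate the final weight.}
The last bound telescopes, so
\[
 \eta R_e\le p^0+12|f|+\Big[12|f|\ln\frac{p^K}{p^0}-3(p^K-p^0)\Big].
\]
Over $p^K\ge p^0$, the bracket is largest at $p^K=\max\{p^0,4|f|\}$, where it is at most $12|f|\ln_+(4|f|/p^0)$.
Substitute this into \eqref{eq:sumR} and choose $x$ with $L(x,\bar\lambda)=L_D(\bar\lambda)$.
The argument used only that the dual set is a box containing $\lambda^0$ and $\lambda$, so it applies to $\cY'$ as well.\qed

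\subsection{Proof of Proposition~\ref{prop:round}}

Part (a) of the next lemma is the usual coarea identity.
Part (b) says that discarding a few thresholds shortens every edge at once.

\begin{lem}[Thresholds]\label{lem:threshold}
Let $x\in\cX$.
\begin{enumerate}[label=(\alph*)]
\item Each $s_e(x^{[t]})$ is zero or has the sign of $s_e(x)$. Moreover $\int_0^1x^{[t]}\,dt=x$ and $\int_0^1L_P(x^{[t]})\,dt=L_P(x)$.
\item For every $\theta>0$ there is a set $\cT\subseteq[0,1)$ of measure at least $1-2n\theta$ such that
$\int_{\cT}|s_e(x^{[t]})|\,dt\le(|s_e(x)|-\theta)_+$ for every edge $e$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $y:=2x-\one$, and let $\varphi_t(a):=\sign(a)$ if $|a|>t$ and $\varphi_t(a):=0$ otherwise.
This function of $a$ is odd and nondecreasing, $\int_0^1\varphi_t(a)\,dt=a$ for $|a|\le1$, and $2x_i^{[t]}-1=\varphi_t(y_i)$.
For $e=\{i,j\}$ let $b:=y_j$, and let $a:=y_i$ on $E_-$ and $a:=-y_i$ on $E_+$. Then
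\[
 2s_e(x)=b-a,\qquad 2s_e(x^{[t]})=\varphi_t(b)-\varphi_t(a).
\]
This gives the first two claims of (a).
They imply $\int_0^1s_e(x^{[t]})_+\,dt=s_e(x)_+$, and hence the third.

For (b), let $\cT$ be $[0,1)$ with the $n$ intervals $[\,|y_i|-2\theta,\,|y_i|\,)$ removed.
We must show that $\int_\cT|\varphi_t(b)-\varphi_t(a)|\,dt\le(|b-a|-2\theta)_+$.
By symmetry assume $|a|\le|b|$.
If $ab\ge0$, the integrand is the indicator of $[\,|a|,|b|\,)$.
This interval has length $|b-a|$, and its points within $2\theta$ of $|b|$ lie outside $\cT$.
If $ab<0$, the integrand is the sum of the indicators of $[0,|a|)$ and $[0,|b|)$.
The integral is then at most $(|a|-2\theta)_++(|b|-2\theta)_+\le(|a|+|b|-2\theta)_+$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Put $\theta:=1/(8n)$ and $\Phi:=L(\cdot,\lambda^0)-L_D(\lambda^0)$, an affine function that is nonnegative on $\cX$.
Let $u_e:=w_e-\lambda_e^0$ if $s_e(x)>0$ and $u_e:=\lambda_e^0$ otherwise, and let $\tilde u_e:=\min\{u_e,B\}$.
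Define $\lambda_e:=\lambda_e^0+\tilde u_e\sign s_e(x)$ if $|s_e(x)|>\theta$, and $\lambda_e:=\lambda_e^0$ otherwise.
The hypothesis applies to this $\lambda$ and reads
\[
 \Phi(x)+\sum_e\tilde u_e(|s_e(x)|-\theta)_+\le\Gamma .
\]
Let $G(t):=\Phi(x^{[t]})+\sum_e\tilde u_e|s_e(x^{[t]})|\ge0$.
By Lemma~\ref{lem:threshold}, $\int_\cT G\le\Gamma$ for a set $\cT$ of measure at least $\frac34$.
So some $t$ has $G(t)\le\frac43\Gamma<\frac12B$.

If $s_e(x^{[t]})\ne0$ then $|s_e(x^{[t]})|\ge\frac12$, which forces $\tilde u_e<B$ and thus $\tilde u_e=u_e$.
By \eqref{eq:gap} and the sign statement of Lemma~\ref{lem:threshold}(a), $G(t)=\gp(x^{[t]},\lambda^0)$.
Finally, $L_P(\rnd(x))\le L_P(x^{[t]})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Given a set of marked slacks, let $\Sigma(\lambda)$ be the sum of the unmarked slacks of $\lambda$.
Call an edge \emph{free} if both of its slacks are marked.

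\begin{lem}[Polishing]\label{lem:polish}
From $\lambda'\in\cY$ one can compute in $O(m)$ operations a vector $\lambda''\in\RR^E$ with $\lambda_e''\in\{0,w_e\}$ on every edge that is not free, and
\[
 \Sigma(\lambda'')\le3\min_{\cY}\Sigma,\qquad\norm{\lambda''-\lambda'}_\infty\le6\,\Sigma(\lambda').
\]
\end{lem}

\begin{proof}
To \emph{snap} a vector, set $\lambda_e:=0$ if the slack $|\lambda_e|$ is unmarked, set $\lambda_e:=w_e$ if only $|w_e-\lambda_e|$ is unmarked, and leave the free edges unchanged.
Snapping any $\lambda\in\cY$ moves it by at most $\Sigma(\lambda)$ in $\ell_1$.
It does not increase the sum of the edge terms of $\Sigma$, and it increases the sum of the node terms by at most $2\Sigma(\lambda)$.
So it multiplies $\Sigma$ by at most $3$.
All snapped vectors agree off the free edges.
The first bound therefore follows if we snap $\lambda'$ and then minimize $\sum_{i\in J}|g_i|$ over the free coordinates without constraints, where $J$ is the set of nodes whose slack is unmarked.

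Treat each component $C$ of the graph of free edges on $[n]$ separately.
Root a spanning tree of $C$ at a node outside $J$ if there is one, and anywhere otherwise.
A \emph{sweep} visits the other nodes from the leaves upward, and at each $i\in J$ changes the edge to the parent so that $g_i=0$.
This never increases $\sum_{i\in J\cap C}|g_i|$, and it changes each tree edge at most once, by at most that sum.
If the root is outside $J$, the sweep brings the sum to zero.

Otherwise $C\subseteq J$.
Choose $\chi\in\{\pm1\}^C$, extended by zero, with $(A\chi)_e=0$ on the tree edges.
A sweep preserves $\langle\chi,g\rangle$, so it ends with $\sum_{i\in C}|g_i|=|\langle\chi,g\rangle|$.
If $(A\chi)_e=0$ on all free edges of $C$, no change to them alters $\langle\chi,g\rangle$, and this value is the minimum.
If not, some free edge outside the tree has $(A\chi)_e=\pm2$.
Change it by $\pm\frac12\langle\chi,g\rangle$ to make $\langle\chi,g\rangle=0$, which at most doubles $\sum_{i\in C}|g_i|$.
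A sweep then brings the sum to zero.

The sum is at most $3\Sigma(\lambda')$ after snapping, so no coordinate moves by more than $6\Sigma(\lambda')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Consider one round, and put $\nu:=\min_\cY\Sigma$ for its marks.

\emph{Step 1: marked slacks stay large.}
The epochs of the round move $\lambda$ by at most $3\Delta\sum_{r\ge0}\ee^{-r}<5\Delta$ in $\ell_\infty$.
If the round polishes, then $\nu\le\Sigma(\lambda')\le N\beta\Delta'\le\Delta/6$, so polishing moves $\lambda$ by at most $\Delta$.
Each of $\lambda_e$, $w_e-\lambda_e$ and $g_i(\lambda)$ thus changes by at most $6n\Delta=\beta\Delta/2$ during the round.
The marked ones keep their signs and stay above $\beta\Delta/2$ in absolute value.
In particular the free edges remain feasible, and $\lambda''\in\cY$.

\emph{Step 2: the gap after polishing.}
At the half-integral point $\hat x'$, identity \eqref{eq:gap} writes the gap as a combination of the slacks with coefficients in $\{0,\frac12,1\}$.
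The coefficient of an edge slack depends only on $\hat x'$, and that of $|g_i|$ only on $\hat x_i'$ and the sign of $g_i$.
A marked slack has coefficient $0$ at $\lambda'$, since otherwise $\Delta'>\beta\Delta/4$.
By Step~1 it also has coefficient $0$ at $\lambda''$. Hence
\begin{equation}\label{eq:polished}
 \gp(\hat x',\lambda'')\le\Sigma(\lambda'')\le3\nu\le\Delta/2 .
\end{equation}
With or without polishing, the next round starts with gap at most $\Delta/2$.
By Step~1, every marked slack is marked again.

\emph{Step 3: new slacks are marked.}
If a round does not polish, the slack that failed test (iii) is marked in the next round.
Suppose instead that it polishes, and that a next round takes place with the same marks.
That round starts with a positive gap, so $\nu>0$ by \eqref{eq:polished}.
Its step (ii) ends at a point of $\cZ$ with gap at most $3\nu/(6N\beta)=\nu/(2N\beta)$.
By the definition of $\nu$, some unmarked slack of that point is at least $\nu/N$, which exceeds $\beta$ times the gap.
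So that round does not polish.

The marked set therefore grows at least once in every two rounds.
A round cannot mark all $N$ slacks, since every coefficient in \eqref{eq:gap} at its starting point would then vanish, giving $\Delta=0$.
So there are at most $2N$ rounds.
Each has at most $\lceil\ln(6N\beta)\rceil=O(\log n)$ epochs, of length at most $K^\star$ by Lemma~\ref{lem:contract}.
\end{proof}

\section{Proofs for Section~\ref{sec:why}}\label{app:lower}

Every instance constructed in this appendix has $E=E_-$ and contains the path $1,2,\dots,n$.
Thus $q=0$ and $A\one=0$.
We specify $c$ and $w$, which determine $W$, and write $\lambda_i$ for the multiplier of $\{i,i+1\}$.
It enters $g_i$ with coefficient $-1$ and $g_{i+1}$ with coefficient $+1$.

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\emph{Part (a).}
Let $\Lambda:=\diag(\Lambda_\cX,\Lambda_\cY)$ with $\Lambda_\cX:=\diag(\deg(i))$ and $\Lambda_\cY:=2I$, and let $\norm v_\Lambda^2:=v^\top\Lambda v$.
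By \eqref{eq:Q}, $\norm v_P\le\sqrt{2/\eta}\,\norm v_\Lambda$.
We use two facts about the normalized instance from \cite[Appendix~A]{dl}.
First,
\[
 \dist_{\Lambda_\cY}(\lambda,\cY^\star)\le2S\sqrt{10m}\,\big(\OPT-L_D(\lambda)\big)\qquad\text{for }\lambda\in\cY .
\]
Second, if $\dist_\Lambda(v,\cZ^\star)\le\gamma\gp(v)$ on $\cZ$, then $1/\alpha\le1+4\gamma\sqrt m/\eta$.

It remains to bound the primal distance.
Let $x\in\cX$.
The values $L_P(x^{[t]})$ and $\OPT$ lie in $\frac1{2S}\ZZ$.
By Lemma~\ref{lem:threshold}(a), the thresholds with $x^{[t]}\notin\cX^\star$ have measure at most $2S(L_P(x)-\OPT)$.
Replace those points by one optimal point and integrate over $t$.
The result lies in $\cX^\star$ and is within $2S(L_P(x)-\OPT)$ of $x$ in $\ell_\infty$.
Since $\norm\cdot_{\Lambda_\cX}\le\sqrt{2m}\norm\cdot_\infty$, adding the primal and dual bounds gives
\begin{equation}\label{eq:gamma}
 \sqrt{\eta/2}\,\dist_P(v,\cZ^\star)\le\dist_\Lambda(v,\cZ^\star)\le2S\sqrt{10m}\,\gp(v)\le4\sqrt{5m}\,\norm W_F\gp(v)
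 \qquad\text{on }\cZ .
\end{equation}
The claim follows from $16\sqrt5<36$.

\emph{Part (b).}
Before normalization, take $c_n=-1$ and $c_i=0$ for $i<n$.
After normalization,
\[
 SL_P(x)+1\ge1-x_n+\sum_{l<n}(x_{l+1}-x_l)_+\ge1-x_i\qquad\text{for every }i ,
\]
and $SL_P(\one)=-1$. So $\cX^\star=\{\one\}$.
Let $\tilde\lambda_i:=\frac1{2mS}\sum_{l\le i}\deg(l)\in[0,1/S]$ on the path and $\tilde\lambda_e:=0$ elsewhere, and put $\tilde v:=(0,\tilde\lambda)$.
Then $g_i(\tilde\lambda)=-\deg(i)/(2mS)$ for every $i$, so $T_{1,\one}(\tilde v)=(\frac\eta{2mS}\one,\tilde\lambda)$.
With $D:=\sqrt{2m/\eta}$, the identity $A\one=0$ and the bound $S\ge\sqrt m\ge2$ give
\[
 \dist_P(\tilde v,\cZ^\star)\ge D,\qquad
 \norm{\tilde v-T_{1,\one}(\tilde v)}_P=\frac{\eta D}{2mS},\qquad
 \norm{\tilde v}_P\le\frac DS\le\frac D2 .
\]
The first two relations show $1/\alpha\ge2mS/\eta$.
By nonexpansiveness, one plain or reflected step increases the distance to $\tilde v$ by at most $\eta D/(mS)$, and convex combinations do not increase the largest such distance.
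During the first $mS/(4\eta)$ steps, every iterate is therefore within $3D/4$ of $\tilde v$, and so at least $D/4$ from $\cZ^\star$.
Both claims follow from $S\ge\norm W_F$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Part (a) is a chain argument in the manner of \cite{nesterov}, and part (b) is a propagation estimate in the manner of \cite{lr}.
Take $c_1=1$, $c_n=-1$ and $c_i=0$ otherwise.
Give the path edges weight $1$, and any other edges weight $\epsilon:=\ee^{-n}/(2n^3)$.
Then $\gp(0)=1$ and $L_P(x)\ge x_1-x_n+\sum_{i<n}(x_{i+1}-x_i)=0$.
Since $\sum_ig_i(\lambda)=0$, we also have $-L_D(\lambda)=\sum_ig_i(\lambda)_+$. Hence
\begin{equation}\label{eq:g1}
 \gp(x,\lambda)\ge g_1(\lambda)\qquad\text{on }\cZ .
\end{equation}

\emph{Part (a).}
We claim that after $k$ steps, every generated point has $x_i=0$ for $i\le n-k$ and $\lambda_i=0$ for $i<n-k$.
This holds at $k=0$ and passes to convex combinations.
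In the next step, each $i\le n-k-1$ has $g_i=c_i\ge0$, so $x_i'=0$.
Then $\lambda_i'=0$ for $i<n-k-1$, and the reflected point has the same zeros.
For $k\le n-2$ the claim gives $\lambda_1=0$, so $g_1=1$ and \eqref{eq:g1} applies.

\emph{Part (b).}
Let $\delta$ be the degree, so that $\sqrt{2mn}=n\sqrt\delta$.
After $k\le n^2$ steps, each multiplier off the path has absolute value at most $2k\epsilon$.
Together these contribute at most $\ee^{-n}$ to any $|g_i|$.

We use one scalar fact.
If $a':=\proj_{[0,u]}(a-t+b)$ with $t\ge0$, then
\begin{equation}\label{eq:scalar}
 \max\{|a'|,\,|2a'-a|\}\le|a|+2|b| .
\end{equation}
Indeed, $a'$ lies between $0$ and $a$ when $b=0$, and it is $1$-Lipschitz in $b$.

Say that $M\ge1$ is \emph{valid} at the primal weight $\omega$ if all points generated so far satisfy
\[
 |x_i|\le\frac{M\ee^{i-n}}{\omega\sqrt\delta}\quad(i\le n),\qquad|\lambda_i|\le M\ee^{i-n}\quad(i<n).
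\]
Initially $M=1$ is valid at $\omega_1$.
When the weight changes from $\omega$ to $\omega'$, the value $M\max\{1,\omega'/\omega\}$ is valid at $\omega'$.

Consider a step at weight $\omega$ from a convex combination $(x,\lambda)$ of generated points, with $M$ valid.
Then $|g_i(\lambda)-(c_i)_+|\le3M\ee^{i-n}$ for every $i$; at $i=n$ this uses $|c_n|=1\le M$.
By \eqref{eq:scalar} with $t=\eta(c_i)_+/(\omega\delta)$, both $x'$ and $2x'-x$ satisfy the primal bound with $M':=M(1+6/\sqrt\delta)$.
Before projection, the increment of $\lambda_i$ then has absolute value at most $(1+\ee)M'\ee^{i-n}/(2\sqrt\delta)$.
By \eqref{eq:scalar} with $t=0$, the value $M'(1+4/\sqrt\delta)\le M\ee^{10/\sqrt\delta}$ is valid after the step.

After $k\le n\sqrt\delta/30$ steps, $M=\ee^{n/3+n/3}$ is therefore valid.
The output has $\lambda_1\le\ee^{1-n/3}\le\ee^{-2}$, and \eqref{eq:g1} gives $\gp\ge1-\ee^{-2}-\ee^{-n}>\frac12$.\qed

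\end{document}
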